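\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,hyperref}
\usepackage[ruled]{algorithm2e}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{question}{Question}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cyl}{\mathrm{cyl}}
\DeclareMathOperator{\sech}{sech}

\title{One Hidden Bit Makes Mixtures of Causal Interventions\\ Exponentially Hard to Disentangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

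\begin{abstract}
Off-target effects turn an experiment into a mixture of unknown interventions. Kumar and Sinha showed that such a mixture on a known, fully observed causal Bayesian Network is identifiable under \emph{positivity} and \emph{exclusion}. They asked whether few samples suffice and whether unobserved confounders can be allowed. We show that these two improvements cannot be made together. Without hidden nodes, polynomially many samples recover a mixture of $m$ knockouts. We construct a network whose only hidden node is a fair coin and on which $2^{\Omega(m)}$ samples are needed, although every conditional probability is known and is as close to $1/2$ as we like. We then determine the worst-case sample complexity under confounding up to a constant factor in the exponent. It is $2^{\Theta(\sqrt m)}$ for single knockouts, $2^{\Theta(m/\log m)}$ for double knockouts, and $2^{\Theta(m)}$ for targets of unrestricted size.
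\end{abstract}

\section{Introduction}

\textbf{Motivation:} In a gene editing experiment, different cells may be edited at different unintended sites. The pooled measurements then follow a mixture of interventional distributions, and the experimenter would like to know which interventions occurred and how often. Kumar and Sinha \cite{KS} modeled this by a mixture of perfect interventions on a known causal Bayesian Network (CBN). They proved that the mixture determines its targets and weights when the network is positive and each node has a value that no target uses. Their algorithm takes polynomial time when it is given exact probabilities.

They left two matters open. Their simulations needed very many samples on larger graphs, and they asked for methods that need fewer. They also required every node to be observed, and proposed unobserved confounders as a next step. In applications both matters arise at once, since the data are finite and quantities such as the state of a cell go unmeasured.

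\begin{question}\label{q:main}
Suppose that a CBN is known exactly, but some of its nodes are missing from the samples. How many samples does it take to recover a mixture of $m$ interventions?
\end{question}

\textbf{Our Contributions:} First, we construct a CBN with one hidden bit on which $2^{\Omega(m)}$ samples are needed. They are needed even to decide whether a specified node is knocked out in a constant fraction of the units or in none. Revealing the bit makes the problem polynomial. Second, we show that small targets do not remove the difficulty. With one hidden node, single knockouts need $2^{\Omega(\sqrt m)}$ samples and double knockouts need $2^{\Omega(m/\log m)}$. Third, we prove upper bounds that match all three exponents, on every graph and for any number of hidden nodes. In particular the mixture remains identifiable, and the factor $\log m$ for double knockouts is real. Our learner is given the whole network, so the lower bounds also hold for a learner who has to estimate it.

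\textbf{Related Prior Work:} The closest work is \cite{KS}, which proves no bound on sample complexity. Kumar, Shiragur and Uhler \cite{KSU} obtain a polynomial bound for a fixed number of single-node interventions in linear Gaussian models without confounders. Gordon, Mazaheri, Rabani and Schulman \cite{GMRS} identify sparse networks that have a global confounder of small range, but they do not consider unknown interventions. We know of no earlier superpolynomial lower bound for Question~\ref{q:main} with conditional probabilities bounded away from zero.

On the graph with no edges, our problem is a form of noisy population recovery \cite{DRWY,WY,LZ}. De, Saks and Tang \cite{DST} solved that problem with polynomially many samples, and Appendix~\ref{app:observed} transfers their result to all fully observed binary networks. Exponential lower bounds are known for mixtures of product distributions whose components have unknown real parameters; see \cite{GJMRS}. Here the components come from a known list, and they all share the same mechanisms. Schulman and Srivastava \cite{SS} showed that confounding can make the identification of a causal effect ill-conditioned, with condition number $\Omega(\exp(n^{0.49}))$; see also \cite{GKSS}. That instability does not arise here, since every interventional distribution is given to us exactly.

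Our proofs borrow several ideas. The network in Section~\ref{sec:small} adapts the feedback code of Schalkwijk and Kailath \cite{SK}. Testing a mixture at excluded values is the device of \cite{KS}. Lemma~\ref{lem:linear} splits a coefficient vector into an $\ell_1$ head and an $\ell_2$ tail, as Montgomery-Smith \cite{MS} does for Rademacher sums. Our estimator is a minimum distance estimator in the style of Yatracos \cite{Yat}.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation:} We write $[n]=\{1,\dots,n\}$, and logarithms are natural unless a base is shown. For a vector $y$ and a set $S$, put $y^S=\prod_{i\in S}y_i$. A signed measure on a finite set is treated as a vector, with norm $\|\cdot\|_1$.

\textbf{Bayesian Network:} A CBN \cite{Pearl} is a directed acyclic graph together with a conditional distribution for each node given its parents. Its nodes are the \emph{observed} nodes $V_1,\dots,V_n$ and any number of \emph{hidden} nodes, all with finite ranges. We fix a topological order and number the observed nodes accordingly. The parent set $\bm{pa}(V_i)$ may contain hidden nodes. We write $\PP$ and $\EE$ for probability and expectation without intervention.

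A \emph{cylinder of width $k$} is an event that fixes the values of $k$ observed nodes. For a signed measure $\Delta$ on the observed nodes, $\|\Delta\|_{\cyl}$ is the maximum of $|\Delta(E)|$ over all cylinders $E$.

\textbf{Interventions:} A \emph{target} $\bm t$ assigns values to the observed nodes in a set $T\subseteq[n]$, which may be empty. Its size is $|T|$, and $\bm s\subseteq\bm t$ means that $\bm t$ extends $\bm s$. Let $\PP_{\bm t}$ be the law of the observed nodes under $do(\bm t)$. When the denominators are positive, the truncated factorization gives
\begin{equation}\label{eq:lr}
\PP_{\bm t}(E)=\EE\Big[\one_E\prod_{i\in T}\frac{\one[V_i=t_i]}{\PP(t_i\mid\bm{pa}(V_i))}\Big].
\end{equation}
This implies the following standard inequality (compare \cite{KT}):
\begin{equation}\label{eq:mono}
\PP_{\bm s}(E)\le\PP_{\bm t}(E)\qquad\text{if }\bm s\subseteq\bm t\text{ and }E\subseteq\{\bm V_T=\bm t\}.
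\end{equation}

\textbf{Knockouts:} Suppose that the observed nodes take values in $\{0,1\}$. A \emph{knockout} sets all nodes of $T$ to $1$, which we read as ``silenced''. We identify it with the set $T$. Define the random variables
\[
p_i=\PP(V_i=1\mid\bm{pa}(V_i)),\qquad y_i=V_i/p_i,\qquad z_i=y_i-1 .
\]
Then \eqref{eq:lr} reads $\PP_T(E)=\EE[\one_E\,y^T]$. Let $\cF_{i-1}$ be generated by all nodes, hidden or observed, that precede $V_i$, and let $\cF_n$ be generated by all nodes. The $z_i$ are martingale differences for this filtration.

\section{Problem Formulation and Main Theorem}

\begin{definition}[Mixture of Interventions]
An \emph{$(m,r)$-mixture} is a probability distribution $\pi$ on at most $m$ targets, each of size at most $r$. We allow $r=\infty$. Its samples are drawn from $\PP_\pi=\sum_{\bm t}\pi_{\bm t}\PP_{\bm t}$. It is a \emph{knockout mixture} if all its targets are knockouts.
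\end{definition}

We keep the exclusion assumption of \cite{KS}. Their positivity assumption has to be made quantitative, because an intervention that sets a node to an almost certain value is almost invisible. Fix $\alpha\in(0,1/2)$ for the rest of the paper.

\begin{assumption}[Exclusion]\label{assm:excl}
Each observed node $V_i$ has a value $\bar v_i$ that is assigned to it by no target of $\pi$.
\end{assumption}

\begin{assumption}[$\alpha$-Positivity]\label{assm:pos}
Each observed node takes each of its values with probability at least $\alpha$, given any values of its parents.
\end{assumption}

Knockout mixtures satisfy exclusion with $\bar v_i=0$. Generating the nodes in topological order shows that, under Assumption~\ref{assm:pos},
\begin{equation}\label{eq:width}
\PP_{\bm t}(E)\ge\alpha^k\quad\text{if the cylinder $E$ is consistent with $\bm t$ and fixes at most $k$ nodes outside $T$.}
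\end{equation}
Our constructions use the constant $\delta=\log(2-2\alpha)\in(0,\log2)$. It is chosen so that $\frac12e^x\in[\alpha,1-\alpha]$ whenever $|x|\le\delta$. The next example shows the effect that they exploit.

\begin{example}\label{ex:mimic}
Let $U\in\{-1,1\}$ be a hidden fair coin with one child $V$, and let $\PP(V=0\mid U=u)=\frac12e^{u\delta}$. Knock out $V$ in a fraction $\tanh\delta$ of the units. The probability of $V=0$ becomes
\[
(1-\tanh\delta)\cdot\tfrac12\cosh\delta=\tfrac12e^{-\delta}=\PP(V=0\mid U=-1).
\]
So a change in the mixture can look exactly like a change in the law of a hidden node. We will build networks in which a large change in the mixture looks like an extremely small change in that law.
\end{example}

\begin{definition}[Sample Complexity]
Let $M_r(n,m)$ be the least $M$ with the following property. For every $\alpha$-positive CBN with $n$ binary observed nodes there is an estimator, which may depend on the whole CBN, that recovers every knockout $(m,r)$-mixture $\pi$ from $M$ independent samples. Recovery means that $\|\hat\pi-\pi\|_1\le1/2$ with probability at least $2/3$.
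\end{definition}

\begin{theorem}\label{thm:main}
Put
\[
\gamma_1=\sqrt m,\qquad \gamma_2=m/\log m,\qquad \gamma_\infty=m .
\]
There are constants $c,C,m_0>0$, depending only on $\alpha$, such that the following hold for all $m\ge m_0$ and $r\in\{1,2,\infty\}$.
\begin{enumerate}
\item There is an $\alpha$-positive CBN with one hidden node and at most $m$ binary observed nodes, and there are knockout $(m,r)$-mixtures $\pi,\pi'$ with no target in common, such that
\[
\|\PP_\pi-\PP_{\pi'}\|_1\le e^{-c\gamma_r}.
\]
For $r=\infty$ the hidden node is a fair coin, and some node is knocked out with probability at least $c$ under $\pi$ and never under $\pi'$. For $r=1$ every unit is intervened on under $\pi$ and no unit is under $\pi'$.
\item On every $\alpha$-positive CBN with binary observed nodes, all knockout $(m,r)$-mixtures satisfy
\[
\|\pi-\pi'\|_1\le e^{C\gamma_r}\,\|\PP_\pi-\PP_{\pi'}\|_{\cyl}.
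\]
For $r\in\{1,\infty\}$ this holds for arbitrary finite ranges and any two $(m,r)$-mixtures that satisfy exclusion, even with different excluded values.
\item If $m\le n\le2^{\sqrt m}$, then
\[
M_1(n,m)=2^{\Theta(\sqrt m)},\qquad M_2(n,m)=2^{\Theta(m/\log m)},\qquad M_\infty(n,m)=2^{\Theta(m)},
\]
where the implied constants depend only on $\alpha$.
\end{enumerate}
\end{theorem}

\begin{remark}
The lower bounds hold for every $\alpha<1/2$, so the influence of the confounder on each node can be arbitrarily weak. The components are also well separated: if $j\in T\setminus S$, then $\PP_T(V_j=0)=0$ and $\PP_S(V_j=0)\ge\alpha$. Appendix~\ref{app:observed} shows that the hidden node is essential. Appendix~\ref{app:variants} shows that the exponential bound does not depend on tiny weights or on large degrees.
\end{remark}

\section{Proof of Main Theorem}\label{sec:proof}

Sections~\ref{sec:bit} and~\ref{sec:small} prove Part~1, Section~\ref{sec:upper} proves Part~2, and Section~\ref{sec:samples} deduces Part~3. The lemmas are proved in Appendix~\ref{app:proofs}.

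\subsection{Lower Bound with One Hidden Bit ($r=\infty$)}\label{sec:bit}

We first extend Example~\ref{ex:mimic} to a block of nodes. Let $\cB$ be a set of binary nodes with signs $\sigma_i\in\{-1,1\}$. For $u\in\{-1,1\}$ and $S\subseteq\cB$, define a product distribution $Q^u_S$ on $\{0,1\}^{\cB}$: the nodes of $S$ equal $1$, and each other node $i$ equals $0$ with probability $\frac12e^{u\sigma_i\delta}$.

\begin{lemma}\label{lem:block}
There are reals $(a_S)_{S\subseteq\cB}$ with sum zero, and a signed measure $\nu$, such that
\begin{equation}\label{eq:block}
uQ^u_\varnothing+\sum_{S\subseteq\cB}a_SQ^u_S=u\,\nu\qquad\text{for both }u\in\{-1,1\}.
\end{equation}
If $\cB$ is one node of sign $1$, then $a_{\cB}=-a_\varnothing=\tanh\delta$. If $\cB$ has $k$ nodes of each sign, then $\nu(1,\dots,1)\to\infty$ as $k\to\infty$.
\end{lemma}

Think of the factor $u$ on the left of \eqref{eq:block} as a bias in the coin. The knockouts conceal this bias, since the right side averages to zero over $u$. On the all-ones outcome they also multiply it by $\nu(1,\dots,1)$. We will repeat this amplification.

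Fix $k=k(\alpha)$ such that $\lambda=\nu(1,\dots,1)\ge2$, and let $a$ be the corresponding coefficient vector. Put $L=\lfloor(m-2)/4^k\rfloor$. The network has a hidden fair coin $U$, blocks $\cB_1,\dots,\cB_L$ with $k$ nodes of each sign, and a last block $\cB_{L+1}=\{Y\}$ of sign $1$. If every node of the earlier blocks equals $1$, then block $l$ has law $Q^U_\varnothing$. Otherwise its nodes are independent fair bits. This CBN is $\alpha$-positive and has $2kL+1\le m$ observed nodes.

Let $a^{(l)}$ be the coefficients that Lemma~\ref{lem:block} gives for block $l$, and let $\bm e_T$ be the unit mass on the target $T$. Define signed weights
\begin{equation}\label{eq:xi}
\xi=\sum_{l=1}^{L+1}\lambda^{l-1}\sum_{S\subseteq\cB_l}a^{(l)}_S\,\bm e_{\cB_1\cup\dots\cup\cB_{l-1}\cup S}.
\end{equation}

\begin{lemma}\label{lem:chain}
As signed measures on the observed nodes,
\[
\sum_T\xi_T\PP_T=\tfrac12\big(\PP(\cdot\mid U=-1)-\PP(\cdot\mid U=1)\big).
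\]
\end{lemma}

The vector $\xi$ has sum zero and at most $4^kL+2\le m$ nonzero entries. Exactly one of its targets contains $Y$, and that target has weight $\lambda^L\tanh\delta$. Hence $s=\|\xi\|_1/2$ satisfies
\[
\lambda^L\tanh\delta\le s\le(\|a\|_1+2)\lambda^L .
\]
Let $\pi$ and $\pi'$ be the positive and negative parts of $\xi/s$. They are knockout mixtures with no common target, and Lemma~\ref{lem:chain} gives
\[
\|\PP_\pi-\PP_{\pi'}\|_1\le1/s\le2^{-L}/\tanh\delta=e^{-\Omega(m)} .
\]
The node $Y$ is knocked out with probability at least $\tanh\delta/(\|a\|_1+2)$ under $\pi$, and never under $\pi'$. This proves Part~1 for $r=\infty$.

\subsection{Lower Bounds for Small Targets ($r=1,2$)}\label{sec:small}

Here the hidden node is a real-valued root $U$ with a density $\phi$. This is only for convenience. The vector $(\PP_T(\bm v\mid U))_{T,\bm v}$ is bounded and finite-dimensional, so its mean is a convex combination of finitely many of its values. We can therefore replace $\phi$ at the end by a finitely supported law without changing any $\PP_T$.

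Let $\langle x\rangle$ be the point of $[-\delta,\delta]$ nearest to $x$, with $\langle-\infty\rangle=-\delta$. Put $q(x)=\frac12e^{\langle x\rangle}\in[\alpha,1-\alpha]$. The observed nodes form blocks $\cB_1,\dots,\cB_L$ of $w$ nodes each. Given $U$ and the earlier blocks, the nodes of $\cB_l$ are independent and equal $0$ with probability $q(x_l)$. Here
\[
x_1=U,\qquad x_{l+1}=2\big(x_l-\langle\log(2N_l/w)\rangle\big),
\]
and $N_l$ is the number of zeros in $\cB_l$. Thus each block yields an estimate of its own parameter, and the next block receives twice the estimation error, as in \cite{SK}. For a fixed outcome $\bm v$, the parameter $x_l$ is an affine function of $U$ with slope $2^{l-1}$.

Put $R=w(2^L-1)$, and give node $j\in\cB_l$ the weight $\omega_j=2^{l-1}/R$. These weights sum to $1$. Define
\[
F(u,\bm v)=\PP(\bm v\mid U=u),\qquad f(u,\bm v)=\sum_j\omega_jz_j,\qquad \cD=\{(u,\bm v):\max_{l\le L}|x_l|\ge\delta\}.
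\]
Note that $|f|\le1/\alpha$. The next lemma says that $\cD$ is rare and that, outside $\cD$, a knockout drawn from $\omega$ acts like a shift of $U$ by $-1/R$.

\begin{lemma}\label{lem:feedback}
We have $\PP(\cD)\le\PP(|U|\ge\delta)+2Le^{-w\delta^2/128}$. For each $\bm v$, the function $\log F(\cdot,\bm v)$ is $(R/\alpha)$-Lipschitz, and for almost all $u$,
\[
\big|fF+R^{-1}\partial_uF\big|\le\alpha^{-1}F\,\one_{\cD}.
\]
\end{lemma}

\subsubsection{Single knockouts}
Take $w=L=\lfloor\sqrt m\rfloor$, and let $\phi$ be uniform on $(-\delta,\delta)$. Let $\pi=\sum_j\omega_j\bm e_{\{j\}}$ and $\pi'=\bm e_\varnothing$. By \eqref{eq:lr}, $(\PP_\pi-\PP_{\pi'})(\bm v)=\int\phi fF\,du$. Lemma~\ref{lem:feedback} gives
\[
\|\PP_\pi-\PP_{\pi'}\|_1\le\frac1{2\delta R}\sum_{\bm v}|F(\delta,\bm v)-F(-\delta,\bm v)|+\frac{\PP(\cD)}\alpha
\le\frac1{\delta R}+\frac{2L}{\alpha}e^{-w\delta^2/128}=e^{-\Omega(\sqrt m)} .
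\]
This proves Part~1 for $r=1$.

\subsubsection{Double knockouts}
One more node lets us remove the term $1/(\delta R)$, so that few and large blocks suffice. Take
\[
L=\lceil\log_2m\rceil+1,\qquad w=\lfloor(m-1)/L\rfloor,\qquad\kappa=2^{L-1}\ge m,\qquad\phi(u)=\tfrac\kappa2e^{-\kappa|u|}.
\]
Define $\hat u(\bm v)$ by $x_L=\kappa(u-\hat u(\bm v))$. Append a node $Y$ that equals $0$ with probability
\[
q_Y(u,\bm v)=q\big(\kappa|u|-\kappa|\hat u(\bm v)|\big).
\]
The two mixtures are
\[
\pi=\tfrac12\bm e_{\{Y\}}+\tfrac12\sum_j\omega_j\bm e_{\{j\}},\qquad
\pi'=\tfrac12\bm e_\varnothing+\tfrac12\sum_j\omega_j\bm e_{\{j,Y\}} .
\]
They have no common target. The number of targets in each, and the number of observed nodes, is $wL+1\le m$. We have $\sum_T(\pi_T-\pi'_T)y^T=-\frac12fz_Y$. So $\PP_\pi-\PP_{\pi'}$ equals $\frac12\int\phi q_YfF\,du$ at $(\bm v,Y=0)$, and the negative of this at $(\bm v,Y=1)$. Therefore
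\begin{equation}\label{eq:pair}
\|\PP_\pi-\PP_{\pi'}\|_1=\sum_{\bm v}\Big|\int\phi\,q_Y fF\,du\Big| .
\end{equation}
The points of $\cD$ contribute at most $\PP(\cD)/\alpha$ to \eqref{eq:pair}.

For fixed $\bm v$, the set $I=\{u:(u,\bm v)\notin\cD\}$ is either empty or a bounded open interval $(u_-,u_+)$. On $I$ we have $\big|\kappa|u|-\kappa|\hat u|\big|\le|x_L|<\delta$, so $\phi q_Y$ equals the constant $\frac\kappa4e^{-\kappa|\hat u|}$. By continuity this constant is at most $\phi(u_-)$ and at most $\phi(u_+)$. Since $fF=-\partial_uF/R$ on $I$,
\[
\Big|\int_I\phi\,q_YfF\,du\Big|\le\frac{(\phi F)(u_-)+(\phi F)(u_+)}R .
\]
The function $\log(\phi F)$ is Lipschitz with constant $\kappa+R/\alpha\le2R/\alpha$. Hence
\[
\int_{u_+}^\infty\phi F\,du\ge\frac\alpha{2R}(\phi F)(u_+),\qquad\int_{-\infty}^{u_-}\phi F\,du\ge\frac\alpha{2R}(\phi F)(u_-).
\]
Both half-lines lie in $\cD$. Summing over $\bm v$, the intervals $I$ contribute at most $2\PP(\cD)/\alpha$ to \eqref{eq:pair}. In total,
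\[
\|\PP_\pi-\PP_{\pi'}\|_1\le\frac3\alpha\Big(e^{-\kappa\delta}+2Le^{-w\delta^2/128}\Big)=e^{-\Omega(m/\log m)} .
\]
This completes the proof of Part~1.

\subsection{Matching Upper Bounds}\label{sec:upper}

Fix an $\alpha$-positive CBN, and write $\xi=\pi-\pi'$ and $\eta=\|\PP_\pi-\PP_{\pi'}\|_{\cyl}$. The cases $r=\infty$ and $r=1$ of Part~2 are the next two lemmas.

\begin{lemma}\label{lem:general}
If $\pi,\pi'$ are $(m,\infty)$-mixtures that each satisfy exclusion, then $\|\xi\|_1\le(4/\alpha)^m\eta$.
\end{lemma}

\begin{lemma}\label{lem:single}
If $\pi,\pi'$ are $(m,1)$-mixtures that each satisfy exclusion, then $\|\xi\|_1\le2\alpha^{-4\lceil\sqrt{2m}\rceil}\eta$.
\end{lemma}

For $r=2$ we must limit what a node like $Y$ above can conceal. The following lemma does this, and it is the source of the factor $\log m$. It says that a linear form in $d$ of the $z_j$ can be detected by fixing only $O(d/\log d)$ nodes, even after an arbitrary bounded reweighting.

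\begin{lemma}\label{lem:linear}
There are $C_1$ and $d_0$, depending only on $\alpha$, with the following property. Let $d\ge d_0$, let $h=b_0+\sum_{j\in J}b_jz_j$ with $J\subseteq[n]$ and $|J|\le d$, and let $\psi$ be any random variable with values in $[\alpha,1]$. Then some cylinder $E$ on nodes of $J$, of width at most $C_1d/\log d$, satisfies
\[
|\EE[h\psi\mid E]|\ge\frac{\alpha^2}2\max_{j\in J\cup\{0\}}|b_j| .
\]
\end{lemma}

Let $\pi,\pi'$ be knockout $(m,2)$-mixtures. Substitute $y_i=1+z_i$ to write
\[
g=\sum_T\xi_Ty^T=\sum_{|S|\le2}b_Sz^S .
\]
Then $b_\varnothing=\sum_T\xi_T=0$, and at most $d=6m$ of the $b_S$ are nonzero. The reverse substitution shows that $\|\xi\|_1\le4\|b\|_1$. Say that a monomial $z^S$ with $b_S\ne0$ \emph{ends} at $\max S$. Put
\[
g_t=\sum_{S\subseteq[t]}b_Sz^S,\qquad A_t=\sum_{S\subseteq[t]}|b_S| .
\]
Then $(g_t)$ is a martingale and $|g_t|\le\alpha^{-2}A_t$.

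Cut $[n]$ greedily into intervals $(s,t]$. Given $s$, take the largest $t>s$ such that at most $\sqrt d$ monomials end in $(s,t]$. If there is no such $t$, take $t=s+1$. More than $\sqrt d$ monomials end in the union of any two consecutive intervals, so there are at most $2\sqrt d+1$ intervals.

\begin{lemma}\label{lem:interval}
There is $C_2=C_2(\alpha)$ such that, for $d\ge d_0$ and each of these intervals, some cylinder $E$ on $V_1,\dots,V_t$ of width at most $K=C_2d/\log d$ satisfies
\[
A_t-A_s\le C_2\,d\,\big|\EE[g_t-g_s\mid E]\big| .
\]
\end{lemma}

For this cylinder, $\EE[g_t\one_E]=\EE[g\one_E]=(\PP_\pi-\PP_{\pi'})(E)$. By \eqref{eq:width}, $|\EE[g_t\mid E]|\le\alpha^{-K}\eta$. Hence $A_t-A_s\le C_2d\,(\alpha^{-K}\eta+\alpha^{-2}A_s)$, which gives
\[
A_t+\alpha^{-K}\eta\le(1+C_2d\alpha^{-2})\,(A_s+\alpha^{-K}\eta).
\]
Iterating from $A_0=0$, we obtain
\[
\|\xi\|_1\le4A_n\le4(1+C_2d\alpha^{-2})^{2\sqrt d+1}\alpha^{-K}\eta=e^{O(m/\log m)}\eta .
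\]
This completes the proof of Part~2.

\subsection{Sample Complexity}\label{sec:samples}

For the lower bounds, add isolated fair bits to the networks of Part~1 until they have $n$ observed nodes. Since $\|\pi-\pi'\|_1=2$, a successful estimator distinguishes $\pi$ from $\pi'$ with probability at least $2/3$. The two laws of the $M$ samples must then have total variation distance at least $1/3$. That distance is at most $Me^{-c\gamma_r}$, so $M\ge e^{c\gamma_r}/3$.

\begin{algorithm}[ht]
\caption{DISENTANGLE-HIDDEN}\label{alg:main}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{The CBN, the bounds $m$ and $r$, and $M$ samples from $\PP_\pi$}
\Output{A mixture $\hat\pi$}
Form the empirical distribution $\widehat\PP$ of the samples\;
Return a knockout $(m,r)$-mixture $\hat\pi$ that minimizes $\|\PP_{\hat\pi}-\widehat\PP\|_{\cyl}$\;
\end{algorithm}

For the upper bounds we use Algorithm~\ref{alg:main}. The minimum exists because the candidates form a finite union of simplices. There are at most $(1+1/\alpha)^n$ cylinders. By Hoeffding's inequality and a union bound, $M=O(n/\zeta^2)$ samples give $\|\widehat\PP-\PP_\pi\|_{\cyl}\le\zeta$ with probability at least $2/3$. Then $\|\PP_{\hat\pi}-\PP_\pi\|_{\cyl}\le2\zeta$, and Part~2 gives $\|\hat\pi-\pi\|_1\le2e^{C\gamma_r}\zeta$. So
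\[
O\big(n\,e^{2C\gamma_r}/\epsilon^2\big)
\]
samples achieve error $\epsilon$. Since $\log n=O(\gamma_r)$ when $n\le2^{\sqrt m}$, Part~3 follows. \qed

For $r\in\{1,\infty\}$ the same sample bound holds for arbitrary finite ranges and unknown excluded values. One minimizes instead over all $(m,r)$-mixtures that satisfy exclusion.

\section{Conclusion}

The identifiability theorem of \cite{KS} extends to known networks with hidden nodes, but polynomial sample complexity does not. One hidden bit already gives the worst possible order of the exponent. Restricting the experiment to double or single knockouts lowers the exponent from $m$ to $m/\log m$ or $\sqrt m$, and no further.

\textbf{Limitations and Future Directions:} Our networks are built for the worst case, and natural networks may be much easier. Our upper bounds concern samples rather than running time, and they use positivity conditional on hidden parents. The upper bound for $r=2$ is proved only for binary knockouts. For fixed $r\ge3$, Theorem~\ref{thm:main} places the exponent between $m/\log m$ and $m$, and we do not know its order. The hidden node in Section~\ref{sec:small} may have many states, and we do not know the sample complexity of small targets when it has only a few.

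\appendix
\section{Proofs from Section \ref{sec:proof}}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:block}}
For $A\subseteq\cB$, let $Z_A$ be the event that all nodes of $A$ equal $0$, and put $x_A=\delta\sum_{i\in A}\sigma_i$. By inclusion--exclusion, a signed measure is determined by its values on the events $Z_A$. We have
\[
Q^u_S(Z_A)=\one[S\cap A=\varnothing]\,2^{-|A|}e^{ux_A}.
\]
By M\"obius inversion there are unique $a_S$ such that
\[
\sum_{S\subseteq\cB\setminus A}a_S=-\tanh x_A\qquad\text{for all }A\subseteq\cB .
\]
Taking $A=\varnothing$ shows that they sum to zero. For a single node of sign $1$, taking $A=\cB$ then gives the stated values. The left side of \eqref{eq:block} assigns to $Z_A$ the mass
\[
2^{-|A|}(u-\tanh x_A)e^{ux_A}=u\,2^{-|A|}\sech x_A\qquad(u=\pm1).
\]
So \eqref{eq:block} holds with $\nu(Z_A)=2^{-|A|}\sech x_A$.

We have $\sech x=\EE e^{\mathrm ix\tau}$, where $\tau$ has the hyperbolic secant distribution. Its density is positive on all of $\mathbb R$. With $k$ nodes of each sign, inclusion--exclusion gives
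\[
\nu(1,\dots,1)=\sum_{A\subseteq\cB}\big(-\tfrac12\big)^{|A|}\sech x_A
=\EE\prod_{j\in\cB}\big(1-\tfrac12e^{\mathrm i\sigma_j\delta\tau}\big)
=\EE\big(\tfrac54-\cos\delta\tau\big)^k .
\]
The integrand is positive, so this is at least $(5/4)^k\Pr(\cos\delta\tau\le0)$, which tends to infinity. \qed

\subsection{Proof of Lemma \ref{lem:chain}}
Let $\xi^{(l)}$ be the sum of the first $l$ terms of the outer sum in \eqref{eq:xi}. Its targets lie in the first $l$ blocks. Let $G^u_l$ be the marginal on the first $l$ blocks of
\[
u\,\PP(\cdot\mid U=u)+\sum_T\xi^{(l)}_T\,\PP_T(\cdot\mid U=u).
\]
We show by induction that $G^u_l=uG_l$ for a signed measure $G_l$ that does not depend on $u$, and that $G_l(1,\dots,1)=\lambda^l$ for $l\le L$. For $l=0$ we have $G^u_0=u$.

Let $\bm x$ be an outcome of the first $l$ blocks, and let $\bm x'$ be an outcome of block $l+1$. Suppose first that $\bm x$ contains a zero. The targets added at step $l+1$ give $\bm x$ probability zero. Under the other targets, and without intervention, block $l+1$ is uniform given $\bm x$. Hence
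\[
G^u_{l+1}(\bm x,\bm x')=u\,G_l(\bm x)\,2^{-|\cB_{l+1}|}.
\]
Suppose next that $\bm x$ is all ones. Let $\nu$ be the measure that Lemma~\ref{lem:block} gives for block $l+1$. Then
\[
G^u_{l+1}(\bm x,\bm x')=u\lambda^lQ^u_\varnothing(\bm x')+\lambda^l\sum_Sa^{(l+1)}_SQ^u_S(\bm x')=u\lambda^l\nu(\bm x').
\]
This completes the induction. In particular $G^{1}_{L+1}+G^{-1}_{L+1}=0$. Since $U$ is a fair coin under every intervention, this is the claimed identity. \qed

\subsection{Proof of Lemma \ref{lem:feedback}}
Suppose that $|x_l|<\delta\le|x_{l+1}|$. Then $|x_l-\langle\log(2N_l/w)\rangle|\ge\delta/2$. Projection onto $[-\delta,\delta]$ does not increase the distance to $x_l$, so $|\log(N_l/(wq(x_l)))|\ge\delta/2$. Since $q(x_l)\ge1/4$, this forces
\[
|N_l/w-q(x_l)|\ge\tfrac14(1-e^{-\delta/2})\ge\delta/16 .
\]
Given $U$ and the earlier blocks, $N_l$ is binomial with parameters $w$ and $q(x_l)$. By Hoeffding's inequality the last event has probability at most $2e^{-w\delta^2/128}$. A union bound over $l$ proves the first claim.

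Node $j\in\cB_l$ contributes $\log q(x_l)$ to $\log F$ if $v_j=0$, and $\log(1-q(x_l))$ if $v_j=1$. When $|x_l|<\delta$, the derivatives of these terms in $x_l$ are $1$ and $-q/(1-q)$. In both cases the derivative equals $-z_j$. When $|x_l|>\delta$ it is zero. So, except at finitely many $u$,
\[
\partial_u\log F=-R\sum_{l:\,|x_l|<\delta}\ \sum_{j\in\cB_l}\omega_jz_j .
\]
The remaining claims follow because $F$ is continuous in $u$, $|z_j|\le1/\alpha$ and $\sum_j\omega_j=1$. \qed

\subsection{Proof of Lemma \ref{lem:general}}
Let $\bm t$ be a target on the node set $T$ with $\xi_{\bm t}>0$. Call $\bm s$ \emph{negative} if $\xi_{\bm s}<0$. Negative targets belong to $\pi'$, so there are at most $m$ of them. From each negative target that involves a node outside $T$, choose one such node. Let $E$ be the cylinder that sets $\bm V_T=\bm t$ and gives each chosen node its value excluded by $\pi'$.

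By \eqref{eq:width}, $\PP_{\bm t}(E)\ge\alpha^m$. A negative $\bm s$ has $\PP_{\bm s}(E)=0$ unless $\bm s\subsetneq\bm t$, and in that case $\PP_{\bm s}(E)\le\PP_{\bm t}(E)$ by \eqref{eq:mono}. Dropping the other positive terms gives
\[
\eta\ge\sum_{\bm s}\xi_{\bm s}\PP_{\bm s}(E)\ge\Big(\xi_{\bm t}-\sum_{\bm s\subsetneq\bm t}|\xi_{\bm s}|\Big)\PP_{\bm t}(E).
\]
Thus $|\xi_{\bm t}|\le\alpha^{-m}\eta+\sum_{\bm s\subsetneq\bm t}|\xi_{\bm s}|$. Exchanging $\pi$ and $\pi'$ gives the same bound when $\xi_{\bm t}<0$.

List the at most $2m$ targets in the support of $\xi$ by nondecreasing size. The sum $\Sigma_j$ of the first $j$ values $|\xi_{\bm t}|$ satisfies $\Sigma_j\le2\Sigma_{j-1}+\alpha^{-m}\eta$. Hence $\|\xi\|_1\le4^m\alpha^{-m}\eta$. \qed

\subsection{Proof of Lemma \ref{lem:single}}
Write $\xi_{j,a}$ and $\PP_{j,a}$ for the weight and the law of the target $V_j=a$. At most $2m$ nodes have a nonzero $\xi_{j,a}$. Put $k=\lceil\sqrt{2m}\rceil$, and split these nodes in topological order into at most $k$ consecutive groups of size at most $k$.

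Fix a group $W$. Let $A$ be the sum of $|\xi_{j,a}|$ over the earlier groups, and let $A'$ be the same sum with $W$ included. For $j\in W$, let $a_j^+$ maximize $\xi_{j,a}$ and let $a_j^-$ minimize it. Exclusion for $\pi'$ gives $\xi_{j,a_j^+}\ge0$, and exclusion for $\pi$ gives $\xi_{j,a_j^-}\le0$. Let $E^\pm$ be the cylinder $\{V_j=a_j^\pm\text{ for all }j\in W\}$, and put
\[
D^\pm=\xi_\varnothing+\sum_{j,a}\xi_{j,a}\frac{\PP_{j,a}(E^\pm)}{\PP(E^\pm)} .
\]
By \eqref{eq:width}, $|D^\pm|\le\alpha^{-k}\eta$. The ratios in this sum behave as follows.
\begin{itemize}
\item For $j$ in a later group the ratio is $1$, since an intervention does not affect earlier nodes.
\item For $j$ in an earlier group it lies in $[0,1/\alpha]$, by \eqref{eq:lr}.
\item For $j\in W$ it is $0$ unless $a=a_j^\pm$, and then it is at least $1$, by \eqref{eq:mono}.
\end{itemize}
Each node has at most $1/\alpha$ values, so
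\[
2\alpha^{-k}\eta\ge D^+-D^-\ge\sum_{j\in W}\big(\xi_{j,a_j^+}-\xi_{j,a_j^-}\big)-\frac A\alpha\ge\alpha(A'-A)-\frac A\alpha .
\]
Both $1+\alpha^{-2}$ and $1+2\alpha^{-1}$ are at most $\alpha^{-3}$. Hence $A'+\alpha^{-k}\eta\le\alpha^{-3}(A+\alpha^{-k}\eta)$. After at most $k$ groups we get $\sum_{j,a}|\xi_{j,a}|\le\alpha^{-4k}\eta$. Finally, $|\xi_\varnothing|\le\sum_{j,a}|\xi_{j,a}|$ because $\xi$ sums to zero. \qed

\subsection{Proof of Lemma \ref{lem:linear}}
Replacing $h$ by $-h$ if needed, assume $b_0\ge0$. Discard the $j\in J$ with $b_j=0$. If $J$ is then empty, take $E$ to be the whole space. Otherwise write $b=(b_j)_{j\in J}$, and for $W\subseteq J$ define
\[
E_W=\{V_j=\one[b_j>0]\text{ for all }j\in W\},\qquad\rho_W=\sum_{j\in J\setminus W}b_jz_j .
\]
We have $z_j=-1$ when $V_j=0$, and $z_j\ge\alpha$ when $V_j=1$. So on $E_W$,
\[
h\psi\ge\alpha\big(b_0+\alpha\|b_W\|_1\big)-|\rho_W| .
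\]
It therefore suffices to find $W$ of size $O(d/\log d)$ with
\begin{equation}\label{eq:goal}
\|b_W\|_1\ge\|b\|_\infty\qquad\text{and}\qquad\EE\big[|\rho_W|\bigm|E_W\big]\le\frac{\alpha^2}2\|b_W\|_1 .
\end{equation}

Let $s_1\ge s_2\ge\cdots$ be the values $|b_j|$ in sorted order, and put $H(j)=s_1+\dots+s_j$. Set $\beta=(\alpha^4/4)^6<1/4$, and let $k\le|J|$ maximize $H(k)/k^\beta$. For every $j$,
\begin{equation}\label{eq:decay}
s_j\le\frac{H(j)}j\le\frac{H(k)}k\Big(\frac jk\Big)^{\beta-1}.
\end{equation}

\textbf{Case 1: $k\le\sqrt d$.} Let $W$ index the $k$ largest coefficients. The first condition in \eqref{eq:goal} is clear. For $j>k$, the maximality of $k$ also gives
\[
s_j\le s_{k+1}\le H(k)\big((1+1/k)^\beta-1\big)\le\beta H(k)/k .
\]
Write $s_j^2=s_j^{1/3}s_j^{5/3}$. Apply this bound to the first factor and \eqref{eq:decay} to the second. Then
\[
\sigma^2:=\sum_{j>k}s_j^2\le\beta^{1/3}\frac{H(k)^2}{k^2}\sum_{j>k}\Big(\frac jk\Big)^{-5/4}\le\frac{4\beta^{1/3}H(k)^2}k .
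\]
The martingale differences $z_j$ lie in $[-1,1/\alpha-1]$. By Hoeffding's lemma, $\EE e^{\mu\rho_W}\le\exp(\mu^2\sigma^2/(8\alpha^2))$ for all real $\mu$. Since $\PP(E_W)\ge\alpha^k$, Jensen's inequality gives, for $\mu>0$,
\[
\mu\,\EE\big[|\rho_W|\bigm|E_W\big]\le\log(2\alpha^{-k})+\frac{\mu^2\sigma^2}{8\alpha^2}\le2k\log\frac1\alpha+\frac{\mu^2\sigma^2}{8\alpha^2}.
\]
Optimizing over $\mu$, we get
\[
\EE\big[|\rho_W|\bigm|E_W\big]\le\frac\sigma\alpha\sqrt{k\log(1/\alpha)}\le\frac{\sigma\sqrt k}{\alpha^2}\le\frac{2\beta^{1/6}}{\alpha^2}H(k)=\frac{\alpha^2}2\|b_W\|_1 .
\]

\textbf{Case 2: $k>\sqrt d$.} Now \eqref{eq:decay} shows that the coefficients are spread out:
\[
\|b\|_2^2\le H(k)^2k^{-2\beta}\sum_{j\ge1}j^{2\beta-2}\le3d^{-\beta}\|b\|_1^2 .
\]
Put $\Gamma=8\alpha^{-3}$ and $N=\lfloor\log_\Gamma(\|b\|_1/\|b\|_2)\rfloor$. If $d_0$ is large enough, then $N\ge1$ and $N=\Omega(\log d)$.

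We return to the topological order. For $0\le l\le N$, let $t_l$ be the least $t$ with $\sum_{j\in J,\,j\le t}|b_j|\ge\Gamma^l\|b\|_2$. No coefficient exceeds $\|b\|_2$ in absolute value, so at $t=t_l$ this sum is at most $2\Gamma^l\|b\|_2$. For some $l<N$, the set $W=J\cap(t_l,t_{l+1}]$ has size at most $d/N=O(d/\log d)$. It satisfies
\[
\|b_W\|_1\ge(\Gamma-2)\Gamma^l\|b\|_2\ge6\alpha^{-3}\Gamma^l\|b\|_2\ge\|b\|_\infty .
\]
The terms of $\rho_W$ with $j\le t_l$ sum to at most $2\alpha^{-1}\Gamma^l\|b\|_2$ in absolute value. The terms with $j>t_{l+1}$ remain martingale differences given $E_W$, because $E_W\in\cF_{t_{l+1}}$. Their sum therefore has conditional second moment at most $\alpha^{-2}\|b\|_2^2$. Hence
\[
\EE\big[|\rho_W|\bigm|E_W\big]\le3\alpha^{-1}\Gamma^l\|b\|_2\le\frac{\alpha^2}2\|b_W\|_1 .
\]
So \eqref{eq:goal} holds in both cases. \qed

\subsection{Proof of Lemma \ref{lem:interval}}
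Suppose first that at most $\sqrt d$ monomials end in $(s,t]$. They involve a set $W\subseteq[t]$ of at most $2\sqrt d$ nodes. Substitute $z_i=y_i-1$ to write $g_t-g_s=\sum_Sc_Sy^S$, where $S\subseteq W$ and $|S|\le2$. At most $4\sqrt d$ of the $c_S$ are nonzero, and $A_t-A_s\le4\sum_S|c_S|$.

For each such $S$, let $E_S$ be the cylinder $\{V_i=\one[i\in S]\text{ for all }i\in W\}$. Let $\theta$ be the largest of the numbers $|\EE[g_t-g_s\mid E_S]|$. On $E_S$ we have $y^{S'}=0$ if $S'\not\subseteq S$, and $1\le y^{S'}\le y^S$ if $S'\subseteq S$. Therefore
\[
|c_S|\le\theta+\sum_{S'\subsetneq S}|c_{S'}| .
\]
This bounds $|c_S|$ by $\theta$, $2\theta$ and $6\theta$ for $|S|=0,1,2$. Hence $A_t-A_s\le96\sqrt d\,\theta$, and the cylinder that attains $\theta$ is as required.

Otherwise $t=s+1$, and $g_t-g_s=z_th$ with $h=b_{\{t\}}+\sum_{j<t}b_{\{j,t\}}z_j$. This form has at most $d$ nonzero coefficients. Apply Lemma~\ref{lem:linear} with $\psi=1-p_t$ to get a cylinder $E'$ on $V_1,\dots,V_{t-1}$, and put $E=E'\cap\{V_t=0\}$. Since $z_t=-1$ on $E$ and $\PP(V_t=0\mid\cF_{t-1})=1-p_t$,
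\[
\big|\EE[z_th\mid E]\big|=\frac{|\EE[h(1-p_t)\mid E']|}{\PP(V_t=0\mid E')}\ge\frac{\alpha^2}2\cdot\frac{A_t-A_s}d .
\]
The width of $E$ is at most $C_1d/\log d+1$. \qed

\section{Necessity of the Hidden Node}\label{app:observed}

We use Theorem 1.1 of De, Saks and Tang \cite{DST}. Fix $\mu\in(0,1]$. Suppose that strings are drawn from a distribution on at most $m$ points of $\{0,1\}^n$, and that each bit is then flipped independently with probability $(1-\mu)/2$. Their theorem states that, with high probability, all probabilities of the original distribution can be estimated within $\epsilon$ using time and samples $\mathrm{poly}(n,(m/\epsilon)^{O_\mu(1)})$.

\begin{proposition}
On a known $\alpha$-positive CBN with binary nodes and no hidden nodes, a knockout $(m,\infty)$-mixture can be recovered to $\ell_1$ error $\epsilon$ from $\mathrm{poly}(n,(m/\epsilon)^{O_\alpha(1)})$ samples.
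\end{proposition}

\begin{proof}
Every $p_i$ can be computed from the sample. Put $\mu=\alpha/2$, and use fresh randomness to draw bits $X_i$ with
\[
\Pr(X_i=1\mid\bm V)=\frac{1+\mu}2-\mu\,\frac{1-V_i}{1-p_i}\in[0,1].
\]
Condition on the target $T$ and on all $V_j$ and $X_j$ with $j<i$. Then $X_i=1$ with probability $(1+\mu)/2$ if $i\in T$, and with probability $(1-\mu)/2$ otherwise. So $\bm X$ is the indicator vector of $T$ with independent flips. Apply the cited theorem with accuracy $\epsilon/(2m)$, and replace every estimate that is at most $\epsilon/(2m)$ by zero. Only true targets remain, and each true target has error at most $\epsilon/m$.
\end{proof}

In particular, the network of Section~\ref{sec:bit} needs only polynomially many samples once the coin is recorded.

\section{Non-Necessity of Small Weights and Large Degrees}\label{app:variants}

\textbf{Weights:} The mixtures $\pi,\pi'$ of Section~\ref{sec:bit} have some exponentially small weights. Let $\pi_0$ be uniform on those targets of $\xi$ that do not contain $Y$. Then $(\pi+\pi_0)/2$ and $(\pi'+\pi_0)/2$ have at most $m$ targets, and for large $m$ each target has weight at least $1/(2m)$. Their laws are still within $e^{-\Omega(m)}$, and only the first has a target containing $Y$. So it takes exponentially many samples to find the set of targets even when no target is rare.

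\textbf{Degrees:} If several hidden bits are allowed, the graph can have bounded degree. Replace $U$ by hidden signs $U_1,\dots,U_{L+1}$, where $U_1$ is fair and block $l$ has law $Q^{U_l}_\varnothing$. Let $U_{l+1}=U_l$ if block $l$ is all ones, and let $U_{l+1}$ be a fresh fair sign otherwise. Every node now has at most $4k+2$ neighbors.

Repeat the proof of Lemma~\ref{lem:chain} with $U_1$ in place of $U$. The all-ones case is unchanged. Suppose that $\bm x$ has its first zero in block $l'$. Every target in \eqref{eq:xi} that is consistent with $\bm x$ lies in the first $l'$ blocks, and $U_{l'+1}$ is fresh. So the law of the next block given $\bm x$ depends neither on $U_1$ nor on the target, and it can replace the uniform law in that proof. Lemma~\ref{lem:chain} and the bound $2^{\Omega(m)}$ follow as before.

\end{document}
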